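# Impulse Stability of Large Flocks with Inexact Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader is followed on the line by $N$ agents, each of which reacts linearly to the relative position and velocity of its two neighbors. When the leader suddenly starts to move, a flock of identical agents has exponentially large transients unless it weighs its neighbors exactly equally. We ask what can be guaranteed if every gain may be off by $\varepsilon$. The nominal gains are non-negative and bounded, and may depend on the agent, on $N$ and on $\varepsilon$. The errors are constant in time and otherwise arbitrary. We prove that for all sufficiently small $\varepsilon$ and all $N\ge2$, the smallest transient $Z^*$ that can be guaranteed satisfies
$$(N^{c\varepsilon}-1)/\varepsilon\ \le\ \log(2+Z^*)\ \le\ (N^{C\varepsilon}-1)/\varepsilon ,$$
where $c$ and $C$ depend only on the damping. Thus there are flocks whose impulse stability survives errors of a fixed size. Polynomial transients can be guaranteed if and only if $\varepsilon=O(1/\log N)$, whereas the symmetric flock needs $\varepsilon=O(\log N/N)$.

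## 1. Introduction

This paper is about how accurately the agents of a large flock must be built if the flock is to follow an abrupt change in the velocity of its leader. The goal is to decide whether stability of large flocks requires an exact balance in the interaction.

The agents are labeled $0,\dots,N$, and $z_k$ is the displacement of agent $k$ from its place in the formation. The leader moves according to $z_0(t)=t$ for $t\ge0$. The others start with $z_k=\dot z_k=0$ and obey
$$\ddot z_k=-p_k(z_k-z_{k-1})-q_k(z_k-z_{k+1})-b\tilde p_k(\dot z_k-\dot z_{k-1})-b\tilde q_k(\dot z_k-\dot z_{k+1}).\tag{1.1}$$
The damping $b>0$ is fixed, the gains are non-negative, and $q_N=\tilde q_N=0$. The *transient* of the flock is $\max_k\sup_{t\ge0}|z_k(t)-z_0(t)|$. We set it equal to $\infty$ if the flock is not asymptotically stable.

Veerman and Tangerman [14] study the case
$$p_k=\tilde p_k=1-\rho_k,\qquad q_k=\tilde q_k=\rho_k,\qquad \rho_N=0,\tag{1.2}$$
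with $\rho_k=\rho$ for all $k<N$. (Time has been scaled so that their parameters are $f=-1$ and $g=-b$.) For $\rho=\frac12$ the transient is of order $N$ [13]. They show that it is exponential in $N$ for $\rho>\frac12$, and conjecture the same for $\rho<\frac12$. This was settled in [11]; see also [12, Theorem 4.2]. So only $\rho=\frac12$ is *impulse stable*, meaning that the transient is subexponential.

Later work kept finding exact equations of this kind. Asymmetric velocity gains improve the response, provided the position gains stay symmetric [3, 5]. For a periodic pattern of distinct agents, the necessary condition obtained in [1, 10] from the conjectures of [3] is $\prod p_k=\prod q_k$. Gains that vary along the flock can improve the stability margin [2], but a uniform forward bias makes the frequency response exponentially large even then [6]. Non-identical agents do give good transients in [8], with gains that are unbounded along the flock. We know of no design with bounded gains that has been shown to stay impulse stable under all errors of a fixed size.

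We therefore pose the following problem. A *design* is any choice of the $4N-2$ gains in $[0,1]$. An *implementation* of it is any choice of non-negative gains, each within $\varepsilon$ of its nominal value. Determine
$$Z^*(N,\varepsilon)\equiv\inf_{\text{designs}}\ \sup_{\text{implementations}}\ (\text{transient}).$$
We prove that for $N\ge2$ and $0<\varepsilon\le\varepsilon_0(b)$,
$$\frac{N^{c\varepsilon}-1}{\varepsilon}\ \le\ \log\big(2+Z^*(N,\varepsilon)\big)\ \le\ \frac{N^{C\varepsilon}-1}{\varepsilon}.\tag{1.3}$$
The same bounds hold if designs and implementations are both restricted to the form (1.2).

The design that achieves the upper bound (Section 3) is assembled from the two *unstable* flocks of [14]. A stretch of $\ell$ agents that favor their rear neighbor acts as one oscillator with a frequency exponentially small in $\ell$. It is the mechanical counterpart of a trap for a random walk in a random environment [7]. It amplifies its own frequency and blocks higher ones. We use stretches of many lengths, in such numbers that what one length amplifies has already been blocked by the longer ones.

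For the lower bound (Section 4) we show that in any design, small errors can tune many slow modes to a single frequency and isolate them from each other. The resulting resonance must be blocked by still slower modes, which are open to the same treatment.

The design depends on $N$ and $\varepsilon$. We do not optimize $c$, $C$ or $\varepsilon_0$, and make no claim about flocks of practical size. Interactions of longer range and controllers with internal states are not considered.

**Notational Conventions:** The letters $c$ and $C$ denote positive constants that depend at most on $b$ and may change from line to line. Inequalities between matrices, and absolute values of matrices, are entrywise. We write $r_k\equiv q_k/p_k$ and $m_k\equiv1/(p_k+q_k)$, so that $1/p_k=m_k(1+r_k)$.

## 2. Preliminary Results

In this section all gains lie in $[0,2]$, and all position gains other than $q_N$ are positive. Let $a_k(\nu)$ be $\nu^2$ times the Laplace transform of $z_k$. Then $a_0=1$ and
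$$\nu^2a_k+(p_k+b\nu\tilde p_k)(a_k-a_{k-1})+(q_k+b\nu\tilde q_k)(a_k-a_{k+1})=0.\tag{2.1}$$
A number $\nu$ is an eigenvalue of the flock if and only if (2.1) has a non-zero solution with $a_0=0$.

**Proposition 2.1.** *Suppose that $\sup_t|z_N-z_0|\le Z$. Then $Z\ge cN-1$, and*
$$|a_N(\nu)-1|\le Z|\nu|^2/\operatorname{Re}\nu\qquad(\operatorname{Re}\nu>0).$$

**Proof:** The second claim holds because $(a_N-1)/\nu^2$ is the Laplace transform of $z_N-z_0$. For the first, write (1.1) and $\ddot z_0=0$ as a first order system. Its matrix has bounded row sums and couples only neighbors. Hence $|z_N(t)|\le\sum_{l\ge N}(Ct)^l/l!$, which is at most 1 when $t=cN$. ∎

Put $d_k=a_{k-1}-a_k$ and $d_{N+1}=0$. Equation (2.1) says that $(a_{k-1},d_k)^T=\mathcal T_k(\nu)(a_k,d_{k+1})^T$, where
$$\mathcal T_k(\nu)=T\Big(\frac{\nu^2}{p_k+b\nu\tilde p_k},\ \frac{q_k+b\nu\tilde q_k}{p_k+b\nu\tilde p_k}\Big),\qquad T(\mu,r)\equiv\begin{pmatrix}1+\mu&r\\ \mu&r\end{pmatrix}.$$
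Thus $a_N=1/\mathcal D$, where $\mathcal D(\nu)$ is the upper left entry of $\mathcal T_1\cdots\mathcal T_N$. The entries of any product of matrices $T(\mu_k,r_k)$ are polynomials with non-negative coefficients in the arguments.

This already shows how sensitive the symmetric flock is, whatever its velocity gains.

**Corollary 2.2.** *Let $p_k=\frac12-\varepsilon$ and $q_k=\frac12+\varepsilon$ for $k<N$, and $p_N=1$. If $B\equiv(1+2\varepsilon)^{(N-1)/2}\ge2b/\varepsilon$, then the transient is at least $B/3$.*

**Proof:** At $\nu=1/B$, the second argument in $\mathcal T_k$ is at least $1+2\varepsilon$ for $k<N$. So $\mathcal D\ge1+\nu^2B^2/2=3/2$. Apply Proposition 2.1. ∎

We also need the undamped matrices $T_k(s)\equiv T(s/p_k,r_k)$. For an interval $I=\{k_1,\dots,k_2\}$ put $T_I=T_{k_1}\cdots T_{k_2}$. Let $A_I$ and $E_I$ be its upper left and lower right entries, and let $R_I=\prod_Ir_k$ be its determinant.

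Let $P$ be the $N\times N$ tridiagonal matrix with rows $(-p_k,\ p_k+q_k,\ -q_k)$. We define two matrices from it:

- $P_I$ is its principal submatrix on $I$, with $q_{k_2}$ subtracted from the last diagonal entry.
- $P_I^*$ is its principal submatrix on $I\setminus\{k_2\}$, with $p_{k_1}$ subtracted from the first diagonal entry.

All of these are diagonally similar to symmetric Jacobi matrices, and their eigenvalues are simple and lie in $(0,8]$. Let $1/\tau_I$ and $1/\tau_I^*$ be the smallest eigenvalues of $P_I$ and $P_I^*$.

**Proposition 2.3.** *We have $A_I(s)=\det(1+sP_I^{-1})$. If $k_1<k_2<N$, then also $E_I(s)=R_I\det(1+s(P_I^*)^{-1})$.*

**Proof:** $A_I(s)$ is the value of $a_{k_1-1}$ generated by $(a_{k_2},d_{k_2+1})=(1,0)$. So it vanishes exactly when $-s$ is an eigenvalue of $P_I$. Likewise $E_I(s)$ is the value of $d_{k_1}$ generated by $(0,1)$, and vanishes exactly when $-s$ is an eigenvalue of $P_I^*$. In both identities the degrees and the values at $s=0$ agree. ∎

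**Proposition 2.4.** *Let $0<\delta<1$ and $\bar m=\max_k m_k$. Keep the $m_k$ fixed, and for every $k\in I\subset\{1,\dots,N-1\}$ replace $r_k$ by*
$$r_k'=r_k\exp\big(-\delta(|\log r_k|+\log4)\big).\tag{2.2}$$
*Then $\tau_I(r')\le(5\bar m)^\delta\,\tau_I(r)^{1-\delta}$ and $\tau_I^*(r')\ge(5\bar m)^{-\delta}\,\tau_I^*(r)^{1+\delta}$.*

**Proof:** Solving the recursion for the $d_k$ gives
$$(P_I^{-1})_{kl}=m_l(1+r_l)\sum_{u=k_1}^{\min(k,l)}r_u\cdots r_{l-1}.$$
These entries increase with $r$ and are log-convex in $\log r$. By Hölder's inequality applied to the powers of the matrix, the same is true of its spectral radius $\tau_I$. This is Kingman's theorem [9].

If all $r_k=\frac14$, the entries are at most $\frac53\bar m\,4^{-\max(l-k,0)}$, and the test vector $(2^k)$ shows that $\tau_I\le5\bar m$. Since $r'\le r^{1-\delta}(\frac14)^\delta$, the first claim follows.

Reversing the order of the agents and exchanging $p$ and $q$ turns $P_I^*$ into a matrix of the type $P_I$, with ratios $1/r_k$. The second claim now follows from $1/r\le(1/r')^{1/(1+\delta)}(\frac14)^{\delta/(1+\delta)}$. ∎

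## 3. A Graded Flock

The design involves integers $K\le\ell_0$ and a small number $\gamma>0$. The proof also uses a frequency threshold $\omega_0$. These depend only on $b$. We fix $K$ first, then $\gamma$ and $\omega_0$, then a large $\ell_0$, and finally a small $\varepsilon_0\le\gamma/2$.

**Definition 3.1.** A *platoon of order $\ell$* consists of $\ell+K$ *forward* agents with $\rho_k=\frac14-\varepsilon$, followed by $\ell$ *backward* agents with $\rho_k=\frac34-\varepsilon$. Put
$$L=\Big\lceil\frac{(1+\varepsilon\ell_0)N^{\varepsilon/\gamma}-1}{\varepsilon}\Big\rceil,\qquad\phi(\ell)=\Big(\frac{1+\varepsilon L}{1+\varepsilon\ell}\Big)^{\gamma/\varepsilon}.$$
Behind the leader, list $\lceil\phi(\ell)\rceil$ platoons of order $\ell$, for $\ell=L,L-1,\dots,\ell_0$ in that order. Stop before the first platoon that does not fit among the $N$ agents. Add the leftover agents to the forward part of the first platoon. Finally reset $\rho_N=0$.

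Since $\phi(\ell_0)\ge N$, the list is long enough, and fewer than $3L$ agents are left over. Since $L\le C\sqrt N\log N$, at least one platoon fits when $N\ge N_0(b)$. For $N<N_0$ we take $\rho_k=\frac12$ for $k<N$ instead.

**Theorem 3.2.** *Let $N\ge2$, $0<\varepsilon\le\varepsilon_0$ and $0\le\beta\le2\varepsilon$. Suppose that for $k<N$*
$$|p_k-(1-\rho_k)|\le\varepsilon,\qquad|q_k-\rho_k|\le\varepsilon,\qquad\tilde p_k-p_k\in[\beta,3\beta],\qquad q_k-\tilde q_k\in[\beta,3\beta],$$
*and that $|p_N-1|\le\varepsilon$ and $|\tilde p_N-p_N|\le3\beta$. Then the flock is asymptotically stable, and its transient $Z$ satisfies $\log(2+Z)\le(N^{C\varepsilon}-1)/\varepsilon$.*

For $N<N_0$ this follows by continuity from the stability of the symmetric flock. So assume $N\ge N_0$.

Number the platoons $1,\dots,n$. Let $\ell_j$ be the order of platoon $j$ and $t_j$ its last agent, with $t_0=0$. Write $\tilde p_k-p_k=\beta\alpha_k$ and $q_k-\tilde q_k=\beta\alpha_k'$. Here $\alpha_k,\alpha_k'\in[1,3]$ for $k<N$, while $|\alpha_N|\le3$ and $\alpha_N'=0$. Dividing (2.1) by $1+b\nu$ gives
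$$sa_k+p_k(\xi)(a_k-a_{k-1})+q_k(\xi)(a_k-a_{k+1})=0,\tag{3.1}$$
where
$$s=\frac{\nu^2}{1+b\nu},\qquad\xi=\frac{\beta b\nu}{1+b\nu},\qquad p_k(\xi)=p_k+\xi\alpha_k,\qquad q_k(\xi)=q_k-\xi\alpha_k'.$$
We allow any value of $a_0$. The first step replaces each platoon by a single oscillator with amplitude $x_j\equiv a_{t_j}$. In this step $s$ and $\xi$ are independent complex variables, and a superscript $0$ denotes the value at $s=\xi=0$.

**Proposition 3.3.** *For $|s|,|\xi|\le c$, every solution of (3.1) satisfies*
$$sM_jx_j+F_j(x_j-x_{j-1})+G_j(x_j-x_{j+1})=0,\qquad G_n=0.\tag{3.2}$$
*For $t_{j-1}<k<t_j$ we have*
$$a_k=u_k^-x_{j-1}+u_k^+x_j,\qquad u_k^-+u_k^++sv_k=1,\qquad|u_k^\pm|,|v_k|\le C2^L.\tag{3.3}$$
*With $\ell=\ell_j$, and $j<n$ in the statements about $G_j$,*
$$1\le M_j^0\le C,\qquad c\le3^\ell F_j^0\le Ce^{C\varepsilon\ell},\qquad ce^{-C\varepsilon\ell}\le3^{\ell+K}G_j^0\le C.$$
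*Moreover, for some real $f_j\in[c\ell,C\ell]$,*
$$\log\frac{F_j}{F_j^0}=f_j\xi+O\big(\ell(|s|+|\xi|^2)\big),\quad\log\frac{G_j}{G_j^0}=O\big(\ell(|s|+|\xi|)\big),\quad\log\frac{M_j}{M_j^0}=O(|s|+|\xi|).$$
*The constants do not depend on $K$, $\gamma$ or $\ell_0$.*

**Proof:** Let $Q_j$ be the matrix of (3.1) on $t_{j-1}<k<t_j$. The number $\ell'$ of forward agents in the platoon lies in $[\ell,5\ell]$, so $\theta\equiv2^{\ell/\ell'}\in[2^{1/5},2]$. Put $V_k=\min(\theta^{k-t_{j-1}},2^{t_j-k})$.

On $[2^{1/5},2]$ we have $\frac3{4\theta}+\frac\theta4<0.95$. So for small $\varepsilon$, $s$ and $\xi$, the matrix $1-Q_j$ has norm at most $0.96$ with respect to the norm $\max_k|a_k|/V_k$. Therefore $Q_j^{-1}$ has norm at most 25, and $\big|\log|\det Q_j|\big|\le C\ell$.

Let $u^-$ and $u^+$ be the solutions with boundary values $(1,0)$ and $(0,1)$, and let $v=Q_j^{-1}\mathbf 1$. They are bounded by $CV_k$, and (3.3) follows. Substituting (3.3) in the equation of agent $t=t_j$ gives (3.2), with
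$$F_j=p_t(\xi)u^-_{t-1},\qquad G_j=q_t(\xi)u^+_{t+1},\qquad M_j=1+p_t(\xi)v_{t-1}+q_t(\xi)v_{t+1}.$$
Since $V\le2$ at the agents next to $t$, the function $M_j$ is bounded. It is holomorphic and $M_j^0\ge1$. This proves the claims about $M_j$.

By Cramer's rule,
$$F_j=\frac{\prod_{t_{j-1}<k\le t_j}p_k(\xi)}{\det Q_j},\qquad G_j=\frac{\prod_{t_j\le k<t_{j+1}}q_k(\xi)}{\det Q_{j+1}}.$$
Their logarithms are thus holomorphic with real part $O(\ell)$. The Borel–Carathéodory and Cauchy estimates give the two expansions on a smaller polydisc, with $|f_j|\le C\ell$.

At $s=0$ we have $d_k=r_k(\xi)d_{k+1}$, where $r_k(\xi)=q_k(\xi)/p_k(\xi)$. Hence
$$F_j=\frac{p_t(\xi)}{\sum_{t_{j-1}<k\le t}r_k(\xi)\cdots r_{t-1}(\xi)},\qquad G_j=\frac{q_t(\xi)}{\sum_{t\le k<t_{j+1}}\big(r_{t+1}(\xi)\cdots r_k(\xi)\big)^{-1}}.$$
For forward agents $3r_k\in[e^{-C\varepsilon},1]$, and for backward agents $r_k/3\in[e^{-C\varepsilon},1]$. So at $\xi=0$ the terms of each sum decrease geometrically away from the place where forward agents give way to backward ones. Each sum is comparable to that term. As $\ell_{j+1}\in\{\ell_j,\ell_j-1\}$, this gives the bounds on $F_j^0$ and $G_j^0$.

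Finally, $\partial_\xi\log r_k\le-1$ at $\xi=0$ for every $k<N$, and the largest term in the first sum has $\ell-1$ factors. So $f_j\ge c\ell-C$, which suffices when $\ell_0$ is large. ∎

Now let $\nu=i\omega$ with $0<\omega\le\omega_0$. Define $h$ by $|s|=3^{-h}$, and put $y=(1+\beta h)\omega$. By taking $\omega_0$ small we make $h$ large and both $h\omega$ and $y$ small. With $X_j=sM_j/F_j$ and $Y_j=G_j/F_j$, Equation (3.2) reads
$$x_{j-1}=(1+X_j+Y_j)x_j-Y_jx_{j+1}.\tag{3.4}$$
Note that $\arg s=\pi-\arctan b\omega$ and $\operatorname{Im}\xi=\beta b\omega/(1+b^2\omega^2)$. For $\ell_j\le4h$, Proposition 3.3 therefore gives
$$c(1+\beta\ell_j)\omega\le\pi-\arg X_j\le Cy,\quad|X_j|\le C3^{\ell_j-h},\quad|\arg Y_j|\le Cy,\quad|Y_j|\le C3^{-K}.\tag{3.5}$$
For $\ell_j>4h$ it gives $|F_j|,|G_j|\le C3^{-\ell_j/2}\le C|s|^2$, and so
$$1+|Y_j|\le C\omega^2|X_j|.\tag{3.6}$$

The next estimate limits what a run of resonant platoons can do. The quantity $W_j$ is a modified flux of energy.

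**Proposition 3.4.** *Put $W_j=\operatorname{Im}(x_{j-1}\bar x_j)+y|x_{j-1}|^2$ for $j\le n$, and $W_{n+1}=0$. There is a $c_1>0$ such that if $K$ is large enough, then whenever $\ell_j\le4h$,*
$$W_j\ge c_1y|x_j|^2+\tfrac12|Y_j|W_{j+1}\ge c_1y|x_j|^2.\tag{3.7}$$
*In particular, for these $j$ we have $|x_j|\le C|x_{j-1}|/y$ and $W_j\le C|x_{j-1}|^2/y$.*

**Proof:** By (3.5), $\operatorname{Im}X_j\ge0$. If $|X_j|\ge\frac14$, then $\ell_j\ge h/2$ and so $\operatorname{Im}X_j\ge cy$. If $|X_j|<\frac14$ and $K$ is large, then $|1+X_j+Y_j|^2\ge\frac12$. In both cases
$$\operatorname{Im}X_j+\tfrac y2|1+X_j+Y_j|^2\ge2c_1y,$$
with $c_1$ independent of $K$.

Substitute (3.4) in $W_j$. Use $|\zeta-\zeta'|^2\ge\frac12|\zeta|^2-|\zeta'|^2$ and, for $j<n$, the identity $\operatorname{Im}(x_j\bar x_{j+1})=W_{j+1}-y|x_j|^2$. This yields
$$W_j\ge2c_1y|x_j|^2+(\operatorname{Re}Y_j)W_{j+1}-Cy|Y_j|\big(|x_j|^2+|x_j||x_{j+1}|\big)-y|Y_j|^2|x_{j+1}|^2.$$
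As $Y_n=0$, this proves (3.7) for $j=n$.

We continue by downward induction. We have $C|x_j||x_{j+1}|\le\frac{c_1}8|x_{j+1}|^2+C'|x_j|^2$. So for large $K$ the subtracted terms are at most
$$c_1y|x_j|^2+\tfrac14|Y_j|c_1y|x_{j+1}|^2\le c_1y|x_j|^2+\tfrac14|Y_j|W_{j+1}.$$
Since $\operatorname{Re}Y_j\ge\frac34|Y_j|$, (3.7) follows. The last statement follows from $W_j\le|x_{j-1}||x_j|+y|x_{j-1}|^2$. ∎

Fix such a $K$, large enough that also $|Y_j|\le\frac13$ in (3.5). By Proposition 3.3 there is a $C_1\ge1$ such that, with $w\equiv C_1(1+\varepsilon h)$, we have for $\ell_j\le4h$
$$8\cdot3^{\ell_j-h-w}\le|X_j|\le\chi_j\equiv\tfrac18\,3^{\ell_j-h+C_1},\qquad 2/|Y_j|\le e^{2w}\quad(j<n).\tag{3.8}$$
Set $\gamma=1/(50C_1)$, and take $\omega_0$ and $\varepsilon_0$ so small that $17w\le h/2$. Since $-(\log\phi)'(\ell)=\gamma/(1+\varepsilon\ell)$,
$$\tfrac12\phi(h)\le\phi(\ell)\le2\phi(h)\qquad\text{for }|\ell-h|\le17w.\tag{3.9}$$

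**Proposition 3.5.** *For $\nu=i\omega$ with $0<\omega\le\omega_0$, every solution of (3.1) satisfies*
$$|a_k|\le|a_0|\exp\big(CL+C(1+\varepsilon L)^2\big).$$

**Proof:** By (3.3) it is enough to bound the $x_j$. Call platoon $j$ *slow* if $\ell_j>h+w$, *resonant* if $|\ell_j-h|\le w$, and *fast* if $\ell_j<h-w$. They occur in this order behind the leader. Let $1,\dots,J$ be the slow ones.

*Slow platoons attenuate.* We claim that
$$|x_j|\le e^{Ch}|x_0|\prod_{l\le j}\frac8{|X_l|}\qquad(j\le J).\tag{3.10}$$
By (3.6) and (3.8), a slow platoon has $|X_j|\ge8$ and $|Y_j|\le|X_j|/4$. So (3.4) gives $\frac12|X_j||x_j|\le|x_{j-1}|+|Y_j||x_{j+1}|$. Hence either
$$\text{(a)}\quad|x_j|\le4|x_{j-1}|/|X_j|,\qquad\text{or else}\qquad\text{(b)}\quad|x_j|<4|Y_j||x_{j+1}|/|X_j|.$$
If (a) holds for all $j\le J$, we are done. Otherwise let $j_0$ be the first index at which it fails. Inequality (b) implies $|x_j|<|x_{j+1}|$, which excludes (a) at $j+1$. So (b) holds for $j_0\le j\le J$, and in particular $J<n$.

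Furthermore $\ell_{j_0}\le4h$. Indeed, at the last $j$ with $\ell_j>4h$ we have $|x_{j+1}|\le C|x_j|/\omega$ by Proposition 3.4, and then (3.6) rules out (b).

The failure of (a) gives $W_{j_0}\le|X_{j_0}||x_{j_0-1}||x_{j_0}|$. Using (3.7) and then (b),
$$c_1y|x_{J+1}|^2\le W_{j_0}\prod_{l=j_0}^J\frac2{|Y_l|}\le|X_{j_0}||x_{j_0-1}||x_{J+1}|\prod_{l=j_0}^J\frac8{|X_l|}.$$
Here $|X_{j_0}|/y\le e^{Ch}$, and $x_{j_0-1}$ is bounded by repeated use of (a). Since $|x_j|\le|x_{J+1}|$ for $j_0\le j\le J$, this proves (3.10).

*Resonant platoons amplify by at most $e^w$ each.* For resonant $j$, Proposition 3.4 and (3.8) give
$$|x_j|^2\le\frac{W_{J+1}}{c_1y}\prod_{J<l<j}\frac2{|Y_l|}\le Cy^{-2}|x_J|^2e^{2w(j-J)}.$$
There are at most $2\phi(\ell)$ platoons of order $\ell$. So by (3.9) at most $12w\phi(h)$ platoons are resonant.

*Fast platoons move almost rigidly.* We have $x_{j-1}-x_j=X_jx_j+Y_j(x_j-x_{j+1})$, and $\chi_{j+1}\le\chi_j\le\frac18$. Downward induction gives
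$$|x_j-x_{j-1}|\le2\chi_j|x_j|\le3\chi_j|x_{j-1}|.\tag{3.11}$$
For $\ell<h-w$ we have $\phi(\ell)\le2\phi(h)e^{\gamma(h-w-\ell)}$. Summing a geometric series gives $\sum_{\text{fast}}3\chi_j\le4\phi(h)$.

*The balance.* If $h>2L$, all platoons are fast and $\phi(h)\le1$, so $|x_j|\le e^4|x_0|$. Let $h\le2L$. Slow platoons are covered by (3.10). For $j>J$ the three estimates combine to give
$$|x_j|\le|x_0|\exp\Big(Ch+16w^2\phi(h)-\sum_{l\le J}\log\frac{|X_l|}8\Big).\tag{3.12}$$
All terms of the sum are non-negative.

Suppose that $h+17w\le L$. Since a platoon that is not slow is present, so are all the listed platoons with order in $[h+9w,h+17w]$. There are at least $4w$ such orders, each with at least $\phi(h)/2$ platoons. By (3.8) each of these platoons contributes at least $8w$ to the sum. So the sum is at least $16w^2\phi(h)$, and the exponent in (3.12) is at most $Ch$.

If $h+17w>L$, then $\phi(h)\le2$ by (3.9). The exponent is then at most $Ch+32w^2\le CL+C(1+\varepsilon L)^2$. ∎

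**Proposition 3.6.** *For $\nu=i\omega$ with $\omega\ge\omega_0$, every solution of (3.1) satisfies $|a_k|\le e^{CL}|a_0|$.*

**Proof:** We use the argument of Combes and Thomas [4]. Let $\Delta$ be the positive diagonal matrix with $\Delta_k^2=r_1\cdots r_{k-1}p_1/p_k$. Then $\hat P=\Delta P\Delta^{-1}$ is real symmetric. For $\omega\ge\omega_0$ we have $\operatorname{Im}s\ge\sigma$ for a constant $\sigma>0$. So $\|(\hat P+s)^{-1}\|\le1/\sigma$ in the Euclidean norm.

Let $\eta\in(0,1)$ and $\hat a_k=e^{\eta k}\Delta_ka_k$. Since $|\xi|\le\beta$, Equation (3.1) gives
$$\|(\hat P+s)\hat a\|\le C(\beta+\eta)\|\hat a\|+C|a_0|.$$
Choose $\eta$ and $\varepsilon_0$ so that $C(\beta+\eta)\le\sigma/2$. Then $|a_k|\le C|a_0|e^{-\eta k}/\Delta_k$.

Among the first $k$ agents, the forward ones outnumber the backward ones by at most $CL+Kk/\ell_0$. So $1/\Delta_k\le\exp(CL+Ck(\varepsilon+K/\ell_0))$. Take $\ell_0$ large and $\varepsilon_0$ small enough that $C(\varepsilon+K/\ell_0)\le\eta$. ∎

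**Proof of Theorem 3.2:** Propositions 3.5 and 3.6 with $a_0=0$ exclude non-zero imaginary eigenvalues. Zero is not an eigenvalue because $P$ is invertible. All this remains true as $\beta$ decreases to 0 with $p,q,\alpha,\alpha'$ fixed. At $\beta=0$ the eigenvalues solve $\nu^2+b\lambda\nu+\lambda=0$ with $\lambda>0$, so they lie in the open left half plane. By continuity the flock is asymptotically stable.

Now $z_k-z_0$ decays exponentially, and Fourier inversion gives
$$\sup_t|z_k-z_0|\le\frac1\pi\int_0^\infty\frac{|a_k(i\omega)-1|}{\omega^2}\,d\omega .$$
For $\omega\le c/(N3^L)$ all platoons are fast, and (3.11) and (3.3) give $|a_k-1|\le CN6^L\omega^2$. For larger $\omega$ use Propositions 3.5 and 3.6. Since $N\le\phi(\ell_0)\le e^{\gamma L}$, we obtain
$$\log(2+Z)\le CL+C(1+\varepsilon L)^2\le C\,\frac{N^{2\varepsilon/\gamma}-1}\varepsilon .$$
The prefactor is absorbed by means of $C(x-1)\le x^C-1$, valid for $x,C\ge1$. ∎

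## 4. Resonant Errors

The lower bound needs errors only in the position gains. It holds even if the velocity gains are chosen after these errors are known.

Let nominal position gains in $[0,1]$ be given. Call a choice of position gains *admissible* if:

- each is within $\varepsilon$ of its nominal value;
- all except $q_N$ are positive;
- $p_k+q_k$ equals its nominal value whenever that value is at least $\varepsilon/2$.

**Theorem 4.1.** *Let $N\ge2$ and $0<\varepsilon\le1$. Suppose that for every admissible choice of position gains there are velocity gains in $[0,2]$ for which $\sup_t|z_N-z_0|\le Z$. Then $\log(2+Z)\ge(N^{c\varepsilon}-1)/\varepsilon$.*

Put $H=\log(2+2Z)$, $\delta=\varepsilon/10$ and $h_0=\lceil C_2/\delta\rceil$, where $C_2$ is a large constant. We introduce the errors in three stages.

1. Move each position gain by at most $\varepsilon/4$, admissibly, so that all except $q_N$ are at least $\varepsilon/4$. From then on the $m_k\in[\frac12,4/\varepsilon]$ stay fixed.
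2. Multiply all $r_k$ by a common factor $e^{t_0}$, with $t_0\in[0,\delta]$.
3. Decrease some of the $r_k$, but not below the values $r_k'$ of (2.2).

The result is admissible. To see this, put $x=\log r$ and note that $r/(1+r)$ has $x$-derivative at most $\min(\frac14,e^{-|x|})$. So stage 2 changes $r/(1+r)$ by at most $\delta/4$, and stage 3 changes it by at most $2\delta(|x|+\log4)e^{-|x|/2}\le3\delta$. As $p_k+q_k\le2$, the total error in each gain is at most $0.9\varepsilon$.

The factor $(5\bar m)^\delta$ of Proposition 2.4 is at most 2. Stages 2 and 3 change each $r_k$ by a bounded factor, so the position gains other than $q_N$ stay above $c\varepsilon$. The velocity gains therefore change the arguments of $\mathcal T_k(\nu)$ by factors $1+O(|\nu|/\varepsilon)$. For large $C_2$ this has the following consequence.

> **(∗)** Let $0<\lambda\le e^{-h_0}$. The arguments of $T$ in $\mathcal T_k(\sqrt\lambda)$ equal those in $T_k(\lambda)$, up to factors $e^\zeta$ with $|\zeta|\le\lambda^{1/3}$. The same holds for $\mathcal T_k(\lambda+i\sqrt\lambda)$ and $T_k(-\lambda)$.

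The purpose of stage 2 is to make these factors harmless. Let $T_I(s,t)$ be $T_I(s)$ with every $r_k$ replaced by $e^tr_k$, also in $1/p_k=m_k(1+r_k)$. Let $\Psi(s,t)$ be the logarithm of its upper left entry for $I=\{1,\dots,N\}$. For $s>0$ this function increases in both variables. By Proposition 2.3 it is concave in $s$ and vanishes at $s=0$. Hence
$$\Psi(us,t)\le u\Psi(s,t)\qquad(u\ge1).\tag{4.1}$$

**Proposition 4.2.** *One can choose $t_0$ so that after stage 2, with $\psi(s)\equiv\Psi(s,0)$,*
$$c\,\psi(s)\le\Psi(s/2,-s^{1/6})\le\Psi(2s,s^{1/6})\le C\psi(s)\qquad(0<s\le e^{-h_0}).$$

**Proof:** Consider $\Psi$ before stage 2. For $s\le1$ and $|t|\le1$ we have $cNs\le\Psi(s,t)\le N\log(C/\varepsilon^2)$. The lower bound comes from Proposition 2.3, and the upper bound from the row sums of the $T_k$.

So for an integer $l\ge h_0$, the increasing function $g_l(t)=\log\Psi(e^{-l},t)$ varies by at most $2l$ on $[-1,1]$. Therefore
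$$\int_0^\delta\ \sum_{l\ge h_0}\big(g_l(t+e^{-l/6})-g_l(t-e^{-l/6})\big)\,dt\le\sum_{l\ge h_0}4le^{-l/6}<\delta$$
if $C_2$ is large. Choose $t_0$ where the integrand is less than 1. Given $s$, use the term $l=\lfloor\log(1/s)\rfloor$ together with (4.1). ∎

From now on, $P$ and $\Psi$ refer to the flock after stage 2. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $P$, and put
$$\mathcal N(\lambda)=\#\{l:\lambda_l\le\lambda\},\qquad\Phi(s)=H+\psi(s)=H+\sum_l\log(1+s/\lambda_l).$$

**Proposition 4.3.** *For $0<s\le s'\le e^{-h_0}$ we have $\Phi(s')\le C(s'/s)^{3/4}\Phi(s)$. If in addition $s\le e^{-2H}$, then $\Phi(s)\le CH$.*

**Proof:** Give this flock the velocity gains provided by the hypothesis. By (∗) and Proposition 4.2, $\log\mathcal D(\sqrt s)$ lies between $c\psi(s)$ and $C\psi(s)$.

By Proposition 2.1, the holomorphic function $\mathcal D$ has no zeros in the sector $|\arg\nu|<\pi/3$, and there $1/|\mathcal D|\le1+2Z|\nu|\le e^H|1+\nu|$. So
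$$U(\nu)=H+\log|1+\nu|+\log|\mathcal D(\nu)|$$
is a non-negative harmonic function in the sector. Harnack's inequality in the variable $\nu^{3/2}$ gives $U(\sqrt{s'})\le(s'/s)^{3/4}U(\sqrt s)$. This is the first claim.

If $s\le e^{-2H}$, then $a_N(\sqrt s)\ge1-Z\sqrt s\ge\frac12$, and so $\psi(s)\le C$. ∎

The next statement is the heart of the lower bound, and the only place where stage 3 is used.

**Proposition 4.4.** *For $\lambda=e^{-h}$ with $h\ge h_0$,*
$$\mathcal N(\lambda)\le6+\frac{C\,\Phi(\lambda)}{\delta h}.$$

**Proof:** *Cells.* Put $k_0=0$. Let $k_l$ be the least $k\le N-1$ for which the principal submatrix of $P$ on $\{k_{l-1}+1,\dots,k-1\}$ has an eigenvalue at most $\lambda$. Call $\{k_{l-1}+1,\dots,k_l\}$ a *cell*, and suppose the construction ends after $J$ cells.

If we delete the indices $k_l-1$ and $k_l$ for all $l\ge1$, as well as $N-1$ and $N$, the remaining matrix has no eigenvalue at most $\lambda$. By Cauchy interlacing, $\mathcal N(\lambda)\le2J+2$. By the variational principle, every cell has $\tau^*\ge1/\lambda$, and every interval that contains a cell has $\tau\ge1/\lambda$.

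Form $\lfloor J/3\rfloor$ disjoint *groups* of three consecutive cells. Call a group $I$ *heavy* if $A_I(\lambda)>\lambda^{-\delta/8}$, and *light* otherwise. The matrices $T_k(\lambda)$ are non-negative, with upper left entry at least 1. So $e^{\psi(\lambda)}\ge\prod_IA_I(\lambda)$, and there are at most $8\psi(\lambda)/(\delta h)$ heavy groups.

*Tuning a light group.* Let $I=I_1\cup I_2\cup I_3$ be light. Since $A_{I_l}(\lambda)\le A_I(\lambda)$, Proposition 2.3 shows that each of $I$, $I_1$, $I_3$ has $\tau\le\lambda^{-1-\delta/8}$. If we apply (2.2) on all of $I$, then by Proposition 2.4 each of them has
$$\lambda\tau\le2\lambda^{7\delta/8}\le\tfrac12 .$$

Apply (2.2) on $I_1$ and $I_3$. On $I_2$, move the ratios continuously from $r$ to $r'$. At the start $\lambda\tau_I\ge1$, because the cell $I_2$ is untouched. At the end $\lambda\tau_I\le\frac12$. Stop where $\lambda\tau_I=1$.

We mark the quantities of the modified group by a hat. Thus $\hat A_I(-\lambda)=0$.

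*The outer cells isolate the group.* Let $l\in\{1,3\}$. As $1-x\ge(1+x)^{-2}$ on $[0,\frac12]$, Proposition 2.3 gives
$$\hat A_{I_l}(-\lambda)\ge\hat A_{I_l}(\lambda)^{-2}\ge A_I(\lambda)^{-2}\ge\lambda^{\delta/4}.$$
By Propositions 2.3 and 2.4,
$$\hat E_{I_l}(\lambda)\ge\hat R_{I_l}\,\lambda\hat\tau^*_{I_l}\ge\tfrac12\hat R_{I_l}\lambda^{-\delta}.$$
So the matrix $S_l=\operatorname{diag}\big(0,\ \hat R_{I_l}/\hat A_{I_l}(-\lambda)\big)$ satisfies $|S_l|\le2\lambda^{3\delta/4}\,\hat T_{I_l}(\lambda)$.

Write $B_l=\hat T_{I_l}(-\lambda)$ for $l=1,2,3$. The matrices $B_1-S_1$ and $B_3-S_3$ have determinant zero. The rows of the first are multiples of the first row of $B_1$, and the columns of the second are multiples of the first column of $B_3$. The upper left entry of $B_1B_2B_3$ is $\hat A_I(-\lambda)=0$. It follows that
$$(B_1-S_1)B_2(B_3-S_3)=0.$$
Expand this identity and use $|B_l|\le\hat T_{I_l}(\lambda)$. We find that *all four* entries of the transfer matrix are small:
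$$|\hat T_I(-\lambda)|\le6\lambda^{3\delta/4}\,\hat T_I(\lambda).\tag{4.2}$$

*The response of the tuned flock.* Tune all light groups at once, and give the resulting flock the velocity gains provided by the hypothesis. Let $\nu=\lambda+i\sqrt\lambda$ and $u=\lambda^{1/6}$.

By (∗), passing from $\hat T_I(-\lambda)$ to $\hat{\mathcal T}_I(\nu)$ multiplies a monomial of degree $d$ in the arguments by a factor that differs from 1 by at most $e^{du^2}-1\le ue^{du}$. We have $e^u\le2$, and stage 3 only decreases the ratios. So (4.2) gives, for large $C_2$,
$$|\hat{\mathcal T}_I(\nu)|\le(6\lambda^{3\delta/4}+u)\,T_I(2\lambda,u)\le\lambda^{\delta/2}\,T_I(2\lambda,u).$$
For agents outside the light groups, $|\hat{\mathcal T}_k(\nu)|\le T_k(2\lambda,u)$.

Suppose there are $J'$ light groups. Multiply these inequalities, and use Proposition 2.1 (here $|\nu|^2\le2\operatorname{Re}\nu$) and Proposition 4.2:
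$$e^{-H}\le|\hat{\mathcal D}(\nu)|\le\lambda^{\delta J'/2}e^{C\psi(\lambda)}.$$
So $J'\le C\Phi(\lambda)/(\delta h)$. Adding the heavy groups, we get $\lfloor J/3\rfloor\le C\Phi(\lambda)/(\delta h)$. Since $\mathcal N(\lambda)\le6\lfloor J/3\rfloor+6$, the proof is complete. ∎

**Proof of Theorem 4.1:** It suffices to show that
$$\log N\le\frac C\delta\log(1+\delta H).\tag{4.3}$$
Indeed, this gives $H\ge(N^{\delta/C}-1)/\delta$, and $H\le2\log(2+Z)$. If $\delta H<1$, then (4.3) follows from $Z\ge cN-1$. So assume $\delta H\ge1$, and put $h_1=2\max(H,h_0)\le CH$.

Let $s=e^{-h}$ with $2h_0\le h\le h_1$. We estimate
$$s\Phi'(s)=\sum_l\frac s{s+\lambda_l}.$$
By Proposition 4.3, the eigenvalues above $\sqrt s$ contribute at most $C\sqrt s\,\psi(\sqrt s)\le Cs^{1/8}\Phi(s)$. By Propositions 4.4 and 4.3, the others contribute at most
$$\sum_{l\ge0}2^{1-l}\,\mathcal N\big(\min(2^ls,\sqrt s)\big)\le\sum_{l\ge0}2^{1-l}\Big(6+\frac{C2^{3l/4}\Phi(s)}{\delta h}\Big).$$
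Now $s^{1/8}\le8/h$ and $\Phi\ge H\ge ch$. Hence
$$-\frac d{dh}\log\Phi(e^{-h})\le\frac C{\delta h}.$$

Integrate this from $2h_0$ to $h_1$. Using (4.1) and the last claim of Proposition 4.3, we obtain
$$cN\le\psi(1)\le e^{2h_0}\Phi(e^{-2h_0})\le e^{2h_0}\Big(\frac{h_1}{2h_0}\Big)^{C/\delta}CH .$$
Since $h_0\le C/\delta$ and $h_1/(2h_0)\le\delta H$, this implies (4.3). ∎

## 5. Impulse Stability

We use the notion of stability of [14], applied to all agents.

**Definition 5.1.** A sequence of flocks, one for each $N$, is *impulse stable* if each is asymptotically stable and, for $l=0,1,2$,
$$\limsup_{N\to\infty}\Big(\max_k\sup_{t>0}\Big|\frac{d^l}{dt^l}(z_k-z_0)\Big|\Big)^{1/N}\le1.$$

It is enough to check $l=0$. Let $Z_0,Z_1,Z_2$ be the three maxima, which are finite by asymptotic stability. Equation (1.1) gives $Z_2\le C(Z_0+Z_1)$, and Landau's inequality on the half line gives $Z_1^2\le4Z_0Z_2$. So $Z_1,Z_2\le CZ_0$.

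**Theorem 5.2.** *For every $b>0$ there are $c,C,\varepsilon_0>0$ such that for all $N\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$\frac{N^{c\varepsilon}-1}{\varepsilon}\le\log\big(2+Z^*(N,\varepsilon)\big)\le\frac{N^{C\varepsilon}-1}{\varepsilon}.$$
*The lower bound holds for all $\varepsilon\in(0,1]$. Both bounds remain true if designs and implementations are restricted to the form (1.2).*

**Proof:** The lower bound is Theorem 4.1. In the restricted case, admissible errors preserve $p_k+q_k=1$, and we take the velocity gains equal to the position gains.

For the upper bound, take the $\rho_k$ of Definition 3.1. In the restricted case, apply Theorem 3.2 with $\beta=0$. In the general case, use the nominal gains
$$p_k=1-\rho_k,\qquad q_k=\rho_k,\qquad\tilde p_k=1-\rho_k+4\varepsilon,\qquad\tilde q_k=\rho_k-4\varepsilon\qquad(k<N),$$
with $p_N=\tilde p_N=1$. Every implementation then satisfies the hypotheses of Theorem 3.2 with $\beta=2\varepsilon$. ∎

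**Corollary 5.3.** *Fix $b>0$ and consider flocks of the form (1.1) with nominal gains in $[0,1]$.*

*i) For every sufficiently small fixed $\varepsilon>0$ there are designs, one for each $N$, such that every sequence of implementations is impulse stable.*

*ii) Let $\varepsilon_N\in(0,1]$. Then $Z^*(N,\varepsilon_N)$ is bounded by a power of $N$ for all large $N$ if and only if $\varepsilon_N=O(1/\log N)$.*

*iii) Designs with symmetric position gains ($p_k=q_k=\frac12$ for $k<N$, and $p_N=1$) can guarantee a polynomial transient only if $\varepsilon_N=O(\log N/N)$.*

**Proof:** For i), take $\varepsilon\le\varepsilon_0$ with $C\varepsilon<1$. For ii), put $x=\varepsilon_N\log N$. The two bounds of Theorem 5.2 become $\frac{e^{cx}-1}x\log N$ and $\frac{e^{Cx}-1}x\log N$, and these are $O(\log N)$ exactly when $x$ is bounded. Part iii) follows from Corollary 2.2. ∎

The exact symmetry found in [11, 14] is therefore needed only because the agents there are identical. Once they may differ, impulse stability requires no exact relation between the gains. Polynomial growth cannot be guaranteed at any fixed tolerance, but it can be kept up to sizes exponential in $1/\varepsilon$. We do not know whether $\log\log Z^*(N,\varepsilon)/\log N$ has a limit as $N\to\infty$.
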